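# A Rough Proxy Is Enough: Near-Optimal Stochastic Optimization When Curvature Is Known Up to a Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimize a $\mu$-strongly convex objective with costly stochastic gradients, helped by a cheap proxy. Woodworth, Mishchenko and Bach, and the accelerated methods that followed, require the two Hessians to be close in absolute terms. We require only that they agree up to a factor $\beta$ and an additive error $\delta$. Our algorithm reaches accuracy $\varepsilon$ with $\tilde O(\beta+\sqrt{\beta\delta/\mu})+O(\sigma^2/(\mu\varepsilon))$ gradients of variance $\sigma^2$, and its subproblems may be solved inexactly. It recovers the optimal rate when $\beta=1$, and it remains fast when the absolute Hessian error is arbitrarily large. A new lower bound, which allows any number of proxy queries, shows that the first term is optimal up to one logarithmic factor. The second term is optimal up to a constant.

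## 1 Introduction

When gradients of a loss require fresh labels, private records or physical experiments, it is attractive to do most of the work on a cheaper substitute. The substitute usually has the wrong minimizer, but its curvature can still tell an algorithm how to use each expensive gradient.

Such a substitute is often accurate only in a relative sense. Suppose that an old dataset contains the same kinds of examples as the current one, with proportions that are off by a factor of two. The curvature of its loss is then correct within a factor of two in every direction. Yet its absolute error can be as large as the smoothness constant of the objective, so guarantees based on absolute error promise no gain. We determine, up to a logarithm, how useful such a proxy is.

### 1.1 The problem

The task is to minimize a $\mu$-strongly convex $L:\mathbb R^d\to\mathbb R$, given a proxy $\hat L$ and stochastic gradients of $L$ with variance $\sigma^2$. We count the gradients of $L$.

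Woodworth et al. (2023) assume that $L-\hat L$ is $\delta_1$-smooth. Their main theorem implies that their method, ProxyProx, reaches expected error $\varepsilon$ with

$$\tilde O\Big(1+\frac{\delta_1}{\mu}+\frac{\sigma^2}{\mu\varepsilon}\Big)$$

gradients. Acceleration replaces $\delta_1/\mu$ by its square root (Kovalev et al., 2022; Bylinkin et al., 2024), which is the best possible dependence on $\delta_1$ alone.

We use a finer description of the proxy. For twice differentiable functions it reads

$$\nabla^2L-\delta I\ \preceq\ \nabla^2\hat L\ \preceq\ \beta\nabla^2L+\delta I. \tag{1}$$

The earlier assumption is the case $(\beta,\delta)=(1,\delta_1)$. A constant $\beta>1$ can make $\delta$ far smaller than $\delta_1$, or zero. Our results are stated in terms of

$$Q:=\beta+\sqrt{\beta\delta/\mu}.$$

### 1.2 Our contributions

In Section 2.2 we prove that

$$O\Big(Q\,\ell\,\ln\Big(e+\frac\Delta\varepsilon\Big)+\frac{\sigma^2}{\mu\varepsilon}\Big),\qquad \ell=\ln\Big(e+\min\Big\{\frac{\delta}{\beta\mu},\frac{\delta_1}{\delta+\beta\mu}\Big\}\Big),$$

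stochastic gradients suffice, where $\Delta$ measures the initial error. The inexactness criterion for the subproblems is no stricter than that of ProxyProx.

For the pair $(1,\delta_1)$ we have $\ell<2$, and the bound is the known optimal rate. For any other fixed pair, the polynomial dependence on $\delta_1$ disappears, and $\delta_1=\infty$ is allowed. The statistical term contains neither $\beta$ nor a logarithm.

In Section 2.4 we prove a lower bound of order $Q\ln(1/\varepsilon)$ for randomized algorithms. In particular, the two kinds of error multiply: a rate of $\beta+\sqrt{\delta/\mu}$ is impossible. Section 3 gives two applications.

### 1.3 Background and related work

Under absolute similarity, Arjevani and Shamir (2015) proved a lower bound of order $\sqrt{\delta_1/\mu}\ln(1/\varepsilon)$, and Kovalev et al. (2022) matched it with exact gradients. Bylinkin et al. (2024) added noise and obtained $\sqrt{\delta_1/\mu}\ln(1/\varepsilon)+\sigma^2/(\mu\varepsilon)$ for a smooth convex proxy. Gaucher et al. (2026) extended both ProxyProx and the accelerated method to biased gradients. These are the closest upper bounds, and all are polynomial in $\delta_1$.

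Condition (1) also makes $L$ relatively smooth and strongly convex with respect to $\hat L+\frac\delta2\|\cdot\|^2$. Bregman gradient descent then needs $\tilde O(\beta+\delta/\mu)$ exact gradients (Bauschke et al., 2017; Lu et al., 2018). Hendrikx et al. (2020) accelerate this asymptotically, but their worst-case bound for non-quadratic losses is no better than acceleration without a proxy.

Our outer loop is the accelerated proximal-point method (Güler, 1992; Lin et al., 2018), which Tian et al. (2022) used under absolute similarity. Without noise, running Bregman steps inside this loop already suggests the rate $\tilde O(Q)$. The difficulty is noise, because a stochastic inner solver is biased and acceleration amplifies bias. Multilevel Monte Carlo removes such bias at the cost of logarithms in the statistical term (Asi et al., 2021). We instead repel the inner iterates from an anchor and average them with *decreasing* weights.

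Dragomir et al. (2022) showed that relative smoothness does not permit acceleration, in a model that also counts calls to the reference function. Aguirre and Ostrovskii (2026) proved non-acceleration for the entropy. Neither result gives the mixed term $\sqrt{\beta\delta/\mu}$.

## 2 The algorithm and its analysis

### 2.1 Setting and notation

The norm is Euclidean, $w^*$ minimizes $L$, $L^*=L(w^*)$, and $B=\|w_0-w^*\|$ for the starting point $w_0$. The letters $c,C$ denote positive universal constants. For a differentiable $\psi$, convex or not, write

$$D_\psi(u;w)=\psi(u)-\psi(w)-\langle\nabla\psi(w),u-w\rangle.$$

**Assumption 2.1.** For some $\beta\ge1$ and $\delta\ge0$, and all $u,w$,

$$D_L(u;w)-\tfrac\delta2\|u-w\|^2\le D_{\hat L}(u;w)\le\beta D_L(u;w)+\tfrac\delta2\|u-w\|^2.$$

**Assumption 2.2.** Conditionally on the past, a stochastic gradient $g$ at $w$ satisfies $\mathbb Eg=\nabla L(w)$ and $\mathbb E\|g-\nabla L(w)\|^2\le\sigma^2$.

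We take $L$ and $\hat L$ to be differentiable, and let $\delta_1\in[0,\infty]$ be a Lipschitz constant of $\nabla(L-\hat L)$. As in Woodworth et al. (2023), it is enough that $L-\hat L$ be differentiable. In that case $\nabla L$ denotes the subgradient that the oracle returns on average, $\nabla\hat L:=\nabla L-\nabla(L-\hat L)$, and the proof of the upper bound is unchanged.

Set

$$\lambda=\max\Big\{\frac\delta\beta,4\mu\Big\},\quad \eta=\frac1{4\beta\lambda},\quad \rho=\frac1{24\beta},\quad q=1-\rho,\quad \tau=\frac12\sqrt{\frac\mu\lambda},\quad \gamma=\frac{\tau\lambda}4,$$

and $\Psi=\hat L+\frac1{2\eta}\|\cdot\|^2$. Note that $\tau\le\frac14$ and $\frac\mu4\le\gamma\le\frac\lambda{16}$.

The algorithm has two options. The *warm* option uses $\Lambda=\tau^{-3}$. The *cold* option requires $\delta_1<\infty$ and uses $\Lambda=1+\eta\delta_1$. In both,

$$T=\lceil24\beta\ln(2000\Lambda)\rceil,\qquad \theta:=\frac{q^T}{1-q^T}\le\frac1{1000\Lambda}.$$

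> **Algorithm 1.** $\mathrm{Inner}(v,x_{-T},b)$
>
> For $j=-T,\dots,T-1$:
>
> 1. Let $g_j$ be the mean of $b_j=\lceil bq^{|j|/2}\rceil$ stochastic gradients at $x_j$.
> 2. Set $x_{j+1}\approx\arg\min\varphi_j$, where
> $$\varphi_j(w)=\langle g_j,w\rangle+D_\Psi(w;x_j)+\tfrac\lambda2\|w-v\|^2-\rho\,\mathbf 1_{\{j\ge0\}}D_\Psi(w;x_0).$$
>
> Return $y=\sum_{j=0}^{T-1}\omega_jx_{j+1}$, where $\omega_j=\rho q^j/(1-q^T)$.

> **Algorithm 2.** Input: $w_0$, a number of rounds $N$, and a sampling budget $K_0>0$.
>
> Let $b^{(k)}=\frac{\tau K_0}{400\beta}(1-\tau/4)^{N-1-k}$. Set $y_0=z_0=w_0$ (warm) or $y_0=z_0=\mathrm{Inner}(w_0,w_0,b^{(-1)})$ (cold).
>
> For $k=0,\dots,N-1$:
>
> 1. Set $\tilde z_k=(1-2\tau)z_k+2\tau y_k$ and $v_k=(1-\tau)y_k+\tau\tilde z_k$.
> 2. Set $y_{k+1}=\mathrm{Inner}(v_k,x_{-T},b^{(k)})$. In the warm option, $x_{-T}$ is the point $x_0$ of the previous call, or $w_0$ if $k=0$. In the cold option, $x_{-T}=v_k$.
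> 3. In the warm option, set $s_k=0$. In the cold option, let $g',g''$ be means of $\lceil b^{(k)}\rceil$ fresh gradients at the points $x_T,x_0$ of this call, and set
> $$s_k=\tfrac{\theta\rho}\lambda\big[(\nabla\Psi(x_T)-g')-(\nabla\Psi(x_0)-g'')\big].$$
> 4. Set $z_{k+1}=\tilde z_k+(y_{k+1}+s_k-v_k)/\tau$.

### 2.2 Convergence guarantees and proof sketch

**Theorem 2.3.** *Let $L$ be $\mu$-strongly convex and let Assumptions 2.1 and 2.2 hold. Suppose that the inner iterates are square integrable and that every inner step satisfies*

$$\mathbb E\|\nabla\varphi_j(x_{j+1})\|^2\le\frac\gamma\eta\,\mathbb E\|x_{j+1}-x_j\|^2+G^2. \tag{2}$$

*Then Algorithm 2 uses at most $3T(N+1)+K_0$ stochastic gradients, and*

$$\mathbb EL(y_N)-L^*\le\Big(1-\frac\tau2\Big)^N\Delta+C\Big(\frac{\sigma^2}{\mu K_0}+\frac{G^2}\mu\Big),$$

*where $\Delta=\|\nabla L(w_0)\|^2/\mu$ in the warm option and $\Delta=\lambda B^2$ in the cold option.*

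Since $\gamma\ge\mu/4$, the criterion of ProxyProx, whose coefficient is $\mu/(4\eta)$, implies (2).

The proof is in Appendix A. To see the idea, put $F=L+\frac\lambda2\|\cdot-v\|^2$ and $R=\Psi-L$. Each inner step bounds $F(x_{j+1})-F(u)$ in terms of $D_R(u;x_j)-D_R(u;x_{j+1})$. Uniform averaging would leave

$$\tfrac1T\big[D_R(u;x_0)-D_R(u;x_T)\big].$$

This remainder is affine in $u$, so the outer loop sees it as a gradient bias. With noise, $x_0$ and $x_T$ do not approach each other, and the bias decays only polynomially.

The repulsive term $-\rho D_\Psi(\cdot;x_0)$ makes the sum telescope under the weights $q^j$. The coefficient $1/T$ then becomes $\theta\rho$, which is exponentially small in $T/\beta$. The price is an average of the terms $\rho D_\Psi(x_{j+1};x_0)$. These do not depend on $u$, and the first $T$ steps make $x_0$ good enough to absorb them.

In the cold option, the correction $s_k$ cancels the remaining linear term in expectation. This is a form of the extragradient correction of Monteiro and Svaiter (2013) and Kovalev et al. (2022).

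Choosing $N=\lceil\frac2\tau\ln(e+3\Delta/\varepsilon)\rceil$ and $K_0=1+C\sigma^2/(\mu\varepsilon)$, and using $\beta/\tau\le4Q$, gives the following.

**Corollary 2.4.** *If $G^2\le c\mu\varepsilon$, then Algorithm 2 reaches expected error $\varepsilon$ with*

$$K\le C\Big(Q\,\ell\,\ln\Big(e+\frac\Delta\varepsilon\Big)+\frac{\sigma^2}{\mu\varepsilon}\Big)$$

*stochastic gradients. Here $\ell=\ln(e+\frac\delta{\beta\mu})$ in the warm option and $\ell=\ln(e+\frac{\delta_1}{\delta+\beta\mu})$ in the cold option. The first term alone bounds the number of subproblems.*

For merely convex $L$, add $\frac{\varepsilon}{2B^2}\|\cdot-w_0\|^2$ to both functions. This preserves Assumption 2.1 and yields $\tilde O(\beta+\sqrt{\beta\delta B^2/\varepsilon})+O(\sigma^2B^2/\varepsilon^2)$ gradients.

### 2.3 Making $\nabla\varphi_j$ small

Each $\varphi_j$ is $\frac1{2\eta}$-strongly convex, despite the repulsion and even if $\hat L$ is not convex. If $\hat L$ is $H$-smooth, then $\varphi_j$ is $(H+2/\eta)$-smooth. By the triangle inequality, (2) holds with $G=0$ once the distance from $x_j$ to $\arg\min\varphi_j$ has been reduced by the factor

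$$\frac{\sqrt{\gamma\eta}}{2(H\eta+2)}\le\frac12.$$

Accelerated gradient descent (Nesterov, 2004) does this with $O\big(\sqrt{1+H\eta}\,\ln\frac{1+H\eta}{\gamma\eta}\big)$ exact proxy gradients and no access to $L$.

### 2.4 Comparison against arbitrary algorithms

A *target query* at $w$ returns $L(w)$ and $\nabla L(w)$ exactly. A *proxy query* returns $\hat L(w)$, $\nabla\hat L(w)$ and $\mathrm{prox}_{t\hat L}(w)$, for a $t>0$ chosen by the algorithm.

**Theorem 2.5.** *Let $\beta\ge40$, $\delta\ge0$, $\mu,B,\bar R>0$, and $K,K'\in\mathbb N$. There is a dimension $d$ with the following property. Consider any randomized algorithm that makes at most $K$ target queries and $K'$ proxy queries, and whose queries and output $\hat w$ have norm at most $\bar R$. There are smooth convex $L,\hat L$ satisfying Assumption 2.1, with $L$ being $\mu$-strongly convex, $\|w^*\|=B$ and $\|\nabla L(0)\|\le(\delta+\beta\mu)B$, such that*

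$$\mathbb EL(\hat w)-L^*\ge c\,\mu B^2\exp(-CK/Q).$$

The bound does not depend on $K'$ or $\bar R$, which affect only the dimension.

The proof, in Appendix B, replaces each link of Nesterov's chain by a block that takes order $\beta$ target queries to cross. The proxy hides each block behind steep coordinatewise curvature. If that curvature were always present, Assumption 2.1 would force it into $L$ and make the minimizer decay too quickly along the chain. We therefore let each block switch on the curvature of the next, and $\delta$ pays for the switching.

The other lower bounds we need are classical (Nemirovski and Yudin, 1983). For $\beta<40$ and large $\delta/\mu$, take $\hat L=0$ and a hard $\delta$-smooth objective. For the statistical term, take $L(w)=\frac\mu2(w-w^*)^2$ and $\hat L(w)=\frac\mu2w^2$ with Gaussian noise, which forces error $c\min\{\mu B^2,\sigma^2/(\mu K)\}$.

On the class in Theorem 2.5, the warm option has $\Delta\le Q^4\mu B^2$. So, for $\varepsilon\le c\mu B^2/Q$, the optimal number of stochastic gradients lies between constant multiples of

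$$Q\ln\frac{\mu B^2}\varepsilon+\frac{\sigma^2}{\mu\varepsilon}\qquad\text{and}\qquad Q\ln\Big(e+\frac\delta{\beta\mu}\Big)\ln\frac{\mu B^2}\varepsilon+\frac{\sigma^2}{\mu\varepsilon}.$$

These agree up to constants when $\delta=O(\beta\mu)$.

## 3 Applications

### 3.1 Classification with finitely many unlabelled samples

Woodworth et al. (2023) observe that the logistic Hessian does not involve labels, so the feature distribution defines a perfect proxy. We consider a proxy built from only $n$ feature vectors.

**Proposition 3.1.** *Let $L$ be the population logistic loss plus $\frac\mu2\|w\|^2$, with features $\|x\|\le1$. Draw $x_1,\dots,x_n$ independently and set*

$$\hat L(w)=\frac2n\sum_{i=1}^n\ln(1+e^{w^\top x_i})+\frac\mu2\|w\|^2.$$

*With probability at least $1-p$, Assumption 2.1 holds with $\beta=4$ and $\delta=C(d\ln(2n)+\ln(1/p))/n$.*

The proof is in Appendix C. The optimization term becomes $\tilde O(1+\sqrt{d/(n\mu)})$. In contrast, the empirical and population Hessians generally differ by order $n^{-1/2}$ already at $w=0$. Acceleration under absolute similarity therefore gives $n^{-1/4}\mu^{-1/2}$ at best.

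For example, with $d$ fixed and $\mu=n^{-2}$, our optimization term is $\tilde O(n^{1/2})$. The corresponding term is $n^{3/4}$ under absolute similarity and $n$ for Bregman gradient descent. Hendrikx et al. (2020) obtained the analogous improvement, with only logarithmic dependence on $d$, for quadratic losses.

### 3.2 Handling large distribution shifts

Let $L$ be the mean of a convex loss under a distribution $P$, and let $\hat L$ be $r\ge1$ times its mean under $\hat P$. If the density ratio lies in $[1/r,r]$, then integrating the nonnegative Bregman divergence of the loss gives $(\beta,\delta)=(r^2,0)$. Hence

$$O\Big(r^2\ln\Big(e+\frac\Delta\varepsilon\Big)+\frac{\sigma^2}{\mu\varepsilon}\Big)$$

samples from $P$ suffice, however large $\delta_1$ is.

The density bound may also fail on a small part of the data. Suppose that the loss is $H$-smooth, and that $P\le r\hat P+\nu$ and $\hat P\le rP+\nu$ for a measure $\nu$ of mass $\alpha$. The same integration gives $(\beta,\delta)=(r^2,r\alpha H)$.

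## 4 Open problems and future directions

When $\beta>1$ and $\delta\gg\beta\mu$, our bounds on the optimization term can differ by the factor $\ln(\delta/(\beta\mu))$. We do not know whether it can be removed. The lower bound treats the proxy as an oracle, and it remains open whether the mixed term persists when the proxy is known in full. Finally, the algorithm needs $\mu$, $\beta$ and $\delta$. Since a proxy usually satisfies (1) for many pairs, it would be useful to adapt to the best one.

## A Proof of Theorem 2.3

Consider one call $\mathrm{Inner}(v,x_{-T},b)$, and define

$$F=L+\tfrac\lambda2\|\cdot-v\|^2,\qquad p=\arg\min F,\qquad f=F-F(p),\qquad R=\Psi-L.$$

Strong convexity gives $f(u)\ge\frac\lambda2\|u-p\|^2$. Assumption 2.1 and $\delta\le\beta\lambda$ give

$$D_R(u;w)\ge\tfrac32\beta\lambda\|u-w\|^2,\qquad D_{F+R}\le6\beta D_F,\qquad D_R\le(1-4\rho)D_{F+R}. \tag{3}$$

We also write

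$$\xi_j=g_j-\nabla L(x_j),\qquad \xi^+=\sum_{j\ge0}\omega_j\xi_j,\qquad \mathcal N=\frac{\sigma^2}{\beta\lambda b}+\frac{G^2}\gamma,$$

and let $r(u)=\rho[D_R(u;x_0)-D_R(u;x_T)]$, an affine function of $u$.

**Lemma A.1.** *Suppose that $\rho D_R(u;x_{-T})\le\Gamma f(u)+S$ for all $u$, where $\theta\Gamma\le\frac14$ and $S$ is integrable. Then there is a random variable $Z\ge0$ with $\mathbb EZ\le2\theta\,\mathbb ES+C\mathcal N$ such that, simultaneously for all $u$,*

$$\rho D_R(u;x_0)\le f(u)+2Z,\qquad \theta r(u)\le\theta f(u)+Z, \tag{4}$$

$$f(y)\le4Z,\qquad \theta\rho\,[D_R(p;x_0)+D_R(p;x_T)]\le Z, \tag{5}$$

$$F(y)+\big(\tfrac\lambda2-\gamma\big)\|u-y\|^2\le F(u)+\theta r(u)+\langle\xi^+,u-p\rangle+4Z. \tag{6}$$

*Proof.* **One step.** Let $F_j=F-\rho\mathbf 1_{\{j\ge0\}}D_\Psi(\cdot;x_0)$ and $e_j=\nabla\varphi_j(x_{j+1})$. Then

$$\nabla F_j(x_{j+1})=\nabla R(x_j)-\nabla R(x_{j+1})+e_j-\xi_j.$$

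Take the inner product with $x_{j+1}-u$ and apply the three-point identity. This gives the one-step identity of Woodworth et al. (2023), applied to $F_j$:

$$F_j(x_{j+1})-F_j(u)+D_{F_j+R}(u;x_{j+1})=D_R(u;x_j)+E_j(u), \tag{7}$$

where $E_j(u)=\langle e_j-\xi_j,x_{j+1}-u\rangle-D_R(x_{j+1};x_j)$. By Young's inequality and (3),

$$E_j(u)\le\gamma\|x_{j+1}-u\|^2+\langle\xi_j,u-p\rangle+\nu_j, \tag{8}$$

with

$$\nu_j=\langle\xi_j,p-x_j\rangle+\frac{\|\xi_j\|^2}{2\beta\lambda}+\frac{\|e_j\|^2}{4\gamma}-\beta\lambda\|x_{j+1}-x_j\|^2.$$

Assumption 2.2 and (2) imply $\mathbb E\nu_j\le\frac{\sigma^2}{2\beta\lambda b_j}+\frac{G^2}{4\gamma}$.

**The steps $j<0$.** Since $\gamma\le\lambda/16$, we have $\gamma\|x_{j+1}-u\|^2\le\frac14(f(x_{j+1})+f(u))$. So (7) and (8) give

$$D_{F+R}(u;x_{j+1})\le D_R(u;x_j)+\tfrac54f(u)+\langle\xi_j,u-p\rangle+\nu_j.$$

For $j<0$, put $\omega_j=\rho(1-4\rho)^{|j|-1}$. These weights sum to at most $\frac14$. Let $\xi^-=\sum_{j<0}\omega_j\xi_j$. Unroll the recursion using (3), $D_\Psi\le D_{F+R}$ and $(1-4\rho)^{T-1}\le q^{4T-4}\le\theta$:

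$$\rho D_\Psi(u;x_0)\le\theta(\Gamma f(u)+S)+\tfrac5{16}f(u)+\langle\xi^-,u-p\rangle+\sum_{j<0}\omega_j\nu_j.$$

Because $\langle\xi^-,u-p\rangle\le\frac4\lambda\|\xi^-\|^2+\frac18f(u)$, we obtain, for every $u$,

$$\rho D_\Psi(u;x_0)\le\tfrac34f(u)+Y,\qquad Y:=\theta S+\tfrac4\lambda\|\xi^-\|^2+\sum_{j<0}\omega_j\nu_j. \tag{9}$$

Taking $u=p$ shows $Y\ge0$. We also have $r(u)\le\rho D_R(u;x_0)\le\rho D_\Psi(u;x_0)$.

**The steps $j\ge0$.** Let $t_j=D_\Psi(u;x_0)-D_\Psi(u;x_j)$, so $t_0=0$. Here $D_{F_j+R}(u;w)=qD_\Psi(u;w)+\frac\lambda2\|u-w\|^2$, and (7) becomes

$$f(x_{j+1})-f(u)+\tfrac\lambda2\|u-x_{j+1}\|^2=\rho D_\Psi(x_{j+1};x_0)+qt_{j+1}-t_j-D_L(u;x_j)+E_j(u).$$

The weights $\omega_0,\dots,\omega_{T-1}$ sum to one, and $\sum_{j\ge0}\omega_j(qt_{j+1}-t_j)=\theta\rho t_T$. Since $D_L\ge0$ and $\omega_0\ge\theta\rho$,

$$\theta\rho t_T-\sum_{j\ge0}\omega_jD_L(u;x_j)\le\theta r(u).$$

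Put $\bar f=\sum_{j\ge0}\omega_jf(x_{j+1})$ and $X=\sum_{j\ge0}\omega_j\nu_j$. Average the identity, apply (9) at each $x_{j+1}$, and use (8) and Jensen's inequality:

$$\tfrac14\bar f+\big(\tfrac\lambda2-\gamma\big)\|u-y\|^2\le f(u)+\theta r(u)+\langle\xi^+,u-p\rangle+Y+X. \tag{10}$$

At $u=p$ this gives

$$0\le\tfrac14\bar f\le\theta r(p)+Y+X\le(1+\theta)Y+X.$$

Set $Z=2Y+X$. Then $\bar f\le4Z$ and $Z\ge(1-\theta)Y$, so (4) follows from (9). For (5), use $f(y)\le\bar f$ and

$$\theta\rho[D_R(p;x_0)+D_R(p;x_T)]=2\theta\rho D_R(p;x_0)-\theta r(p)\le2\theta Y+Y+X\le Z.$$

Adding $\frac34\bar f\le3Z$ to (10) proves (6).

**The expectation.** For every $j$ we have $\omega_j\le2\rho q^{|j|}$, and $\sum_jq^{|j|/2}\le4/\rho$. Therefore $\sum_j\omega_j/b_j\le8/b$. Orthogonality of martingale differences gives $\mathbb E\|\xi^-\|^2\le16\rho\sigma^2/b$. Together with the bound on $\mathbb E\nu_j$, these prove the bound on $\mathbb EZ$. ∎

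**Proof of Theorem 2.3.** A subscript $k$ now refers to the call in round $k$. Define

$$\Phi_k=L(y_k)-L^*+\tfrac\mu8\|z_k-w^*\|^2,\qquad u_k=(1-\tau)y_k+\tau w^*.$$

The updates and parameters satisfy

$$u_k-v_k=\tau(w^*-\tilde z_k),\qquad u_k-y_{k+1}-s_k=\tau(w^*-z_{k+1}),\qquad \tfrac{\lambda\tau^2}2=\tfrac\mu8.$$

Strong convexity of $L$ and convexity of the squared norm give

$$L(u_k)-L^*\le(1-\tau)(L(y_k)-L^*)-\tfrac\mu2\tau(1-\tau)\|y_k-w^*\|^2,$$

$$\|\tilde z_k-w^*\|^2\le(1-2\tau)\|z_k-w^*\|^2+2\tau\|y_k-w^*\|^2.$$

Since $\tau\le\frac14$, these imply

$$L(u_k)-L^*+(1+\tau)\tfrac\lambda2\|u_k-v_k\|^2\le(1-\tau)\Phi_k.$$

In particular, $f_k(u_k)\le\Phi_k$.

Apply (6) at $u_k$, using $\gamma\|u_k-y_{k+1}\|^2\le\frac{\tau\lambda}2(\|u_k-v_k\|^2+\|y_{k+1}-v_k\|^2)$. Both $u_k$ and $p_k$ are determined before the call, so the term with $\xi^+$ has mean zero. Hence

$$\mathbb E\Big[L(y_{k+1})-L^*+\tfrac\lambda2\|u_k-y_{k+1}\|^2+\tfrac\lambda4\|y_{k+1}-v_k\|^2\Big]\le\mathbb E\big[(1-\tau)\Phi_k+\theta r_k(u_k)+4Z_k\big]. \tag{11}$$

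For each option, we now verify the hypothesis of Lemma A.1 and bound the last two terms.

**Warm option.** For $k=0$ we have $v_0=w_0$. Splitting $u-w_0$ at $p_0$ and using Young's inequality,

$$D_F(u;w_0)=f_0(u)-f_0(w_0)-\langle\nabla L(w_0),u-w_0\rangle\le2f_0(u)+\|\nabla L(w_0)\|^2/\lambda.$$

By (3), $\rho D_R\le D_F/4$. The hypothesis thus holds with $\Gamma=2$ and $S_0=\|\nabla L(w_0)\|^2/(4\lambda)$.

Consecutive objectives differ by an affine function, so

$$f_k(u)\le f_{k+1}(u)+\lambda\langle v_{k+1}-v_k,u-p_k\rangle\le f_{k+1}(u)+\lambda\|v_{k+1}-v_k\|^2+\tfrac12f_k(u).$$

By (4), the hypothesis passes to round $k+1$ with $\Gamma=2$ and

$$S_{k+1}=2Z_k+2\lambda\|v_{k+1}-v_k\|^2.$$

Since $v_k$ is a convex combination of $y_k$ and $z_k$, we have $\|v_k-w^*\|^2\le8\Phi_k/\mu$. Using this, (4) and (11),

$$\mathbb E\Phi_{k+1}\le(1-\tau+\theta)\mathbb E\Phi_k+10\theta\,\mathbb ES_k+C\mathcal N_k,$$

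$$\mathbb ES_{k+1}\le4\theta\,\mathbb ES_k+8\tau^{-2}\,\mathbb E[\Phi_k+\Phi_{k+1}]+C\mathcal N_k.$$

Let $V_k=\mathbb E[\Phi_k+\tau^3S_k/64]$. As $\theta\le\tau^3/1000$,

$$V_{k+1}\le\big(1-\tfrac34\tau+\theta\big)\mathbb E\Phi_k+11\theta\,\mathbb ES_k+C\mathcal N_k\le\big(1-\tfrac\tau2\big)V_k+C\mathcal N_k.$$

Strong convexity gives $\Phi_0\le\frac58\|\nabla L(w_0)\|^2/\mu$, so $V_0\le\Delta$.

**Cold option.** The function $\rho R$ is convex and $\Lambda\lambda$-smooth. The hypothesis therefore holds with $\Gamma=2\Lambda$ and $S_k=\Lambda\lambda\|p_k-v_k\|^2$. By (5),

$$S_k\le2\Lambda\lambda\|y_{k+1}-v_k\|^2+16\Lambda Z_k.$$

Substitute this into the bound on $\mathbb EZ_k$ and use $\theta\Lambda\le10^{-3}$ to get

$$\mathbb EZ_k\le\tfrac\lambda{200}\mathbb E\|y_{k+1}-v_k\|^2+C\mathcal N_k. \tag{12}$$

A convex $H$-smooth function $\psi$ satisfies $\|\nabla\psi(x)-\nabla\psi(p)\|^2\le2HD_\psi(p;x)$. So, by (5), the slope $\nabla r_k=\rho(\nabla R(x_T)-\nabla R(x_0))$ satisfies

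$$\tfrac{\theta^2}{2\lambda}\|\nabla r_k\|^2\le2\theta\Lambda Z_k\le Z_k.$$

Also, (4) and (5) give $\theta r_k(y_{k+1})\le2Z_k$.

Conditionally on the inner call, $s_k$ has mean $\theta\nabla r_k/\lambda$ and variance at most $2\theta^2\rho^2\sigma^2/(\lambda^2b^{(k)})$. Expanding the square, and using that $r_k$ is affine,

$$\mathbb E\tfrac\lambda2\|u_k-y_{k+1}-s_k\|^2\le\mathbb E\big[\tfrac\lambda2\|u_k-y_{k+1}\|^2-\theta r_k(u_k)+3Z_k\big]+\mathcal N_k.$$

Combine this with (11) and (12). Since $7/200<1/4$, the sequence $V_k=\mathbb E\Phi_k$ satisfies $V_{k+1}\le(1-\tau)V_k+C\mathcal N_k$.

In the initial call, $F(p)\le F(w^*)$ implies $\|p-w_0\|\le B$. By (5), $L(y_0)-L^*\le\frac\lambda2B^2+4Z$. As $\Phi_0\le\frac54(L(y_0)-L^*)$, we get $V_0\le\lambda B^2+C\mathcal N_{-1}$.

**Summation.** In both options,

$$\mathbb EL(y_N)-L^*\le(1-\tfrac\tau2)^N\Delta+C\sum_{i\ge0}(1-\tfrac\tau2)^i\Big[\frac{\sigma^2}{\lambda\tau K_0}(1-\tfrac\tau4)^{-i}+\frac{G^2}\gamma\Big].$$

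The error bound follows from $1-\frac\tau2\le(1-\frac\tau4)^2$, $\lambda\tau^2=\mu/4$ and $\gamma\tau=\mu/16$.

A call and its correction use at most $2T+96\beta b+2b+2\le3T+98\beta b$ gradients. Since $\sum_kb^{(k)}\le K_0/(100\beta)$, the total is at most $3T(N+1)+K_0$. ∎

## B Proof of Theorem 2.5

The construction uses Nesterov's (2004) chain, the smoothed maximum of Guzmán and Nemirovski (2015), and the flat regions and random rotations of Woodworth and Srebro (2016). Adding a smoothed coordinatewise kink to a maximum in order to build the reference function is an idea of Dragomir et al. (2022). The new ingredient is the gate $2m\,h(a_i)$ below, together with the Hessian comparison that it permits.

Notation in this appendix is local. After rescaling both functions by $L\mapsto\mu s^2L(\cdot/s)$, it suffices to treat $\mu=1$ and to prove the bounds with $B=\|w^*\|$.

### B.1 The construction

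Set

$$m=\lfloor\beta/40\rfloor,\qquad \kappa=1+\delta/\beta,\qquad k=\lceil K/m\rceil,\qquad \vartheta=\operatorname{arccosh}(1+1/\kappa)\le\sqrt{2/\kappa}.$$

Choose $n>k$ with $e^{-2(n-k)\vartheta}\le\frac12$. Take orthonormal vectors $v_{ij}\in\mathbb R^d$ for $i\le n$ and $j\le m$. Define coordinates $u_{ij}=\langle v_{ij},w\rangle/s_j$, where $s_j^2=1/m$ for $j<m$ and $s_m^2=1+1/m$. Writing $u_i=(u_{ij})_j$, we have

$$\|w\|^2\ge\sum_{i=1}^n\big(\tfrac1m\|u_i\|^2+u_{im}^2\big), \tag{13}$$

with equality on the span of the $v_{ij}$. Put $u_{0m}=1$.

We use a small $\alpha>0$ and a number $0<\zeta\le\alpha/8$, taken sufficiently small given $m$ and $\alpha$. Define three functions.

- Let $h(0)=0$ and $h'(s)=\min\{1,s_+\}$.
- Let $\psi$ be smooth, even and convex, with $\psi=0$ on $[-\zeta/2,\zeta/2]$, $\psi'=1$ on $[\zeta,\infty)$, and $\psi''\le4/\zeta$. Let $\pi(s)=\operatorname{sign}(s)\psi(s)$, applied coordinatewise to vectors. Then $0\le\pi'\le1$, $|\pi''|=\psi''$ and $|\pi(s)-s|\le\zeta$.
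- Let $M:\mathbb R^m\to\mathbb R$ be the convolution of $u\mapsto\max_j(-2u_j-j\alpha)$ with a smooth probability density supported in $[-\alpha/16,\alpha/16]^m$.

The function $M$ is convex, lies within $\alpha/8$ of the maximum, and has $\|\nabla M\|_1\le2$. Its second and third derivatives are bounded independently of $\zeta$. It has two further properties.

**(M1)** If $|u_j|\le\zeta$, then $M(u)\ge-2m\alpha$. If also $\partial_jM(u)\ne0$, then $M(u)<0$. Indeed, term $j$ then attains the maximum at some perturbed point, so $M(u)\le2\zeta-\alpha+3\alpha/8$.

**(M2)** On the set where $|u_l|\le\zeta$ for all $l\ge j$, the function $M$ depends only on $u_1,\dots,u_j$. Indeed, at every perturbed point, term $l>j$ minus term $j$ is at most $4\zeta+\alpha/4-\alpha<0$. For $j=1$, we have $M<0$ on this set.

Now let

$$a_i=u_{i-1,m}-\alpha+\frac1m\sum_j\psi(u_{ij}),$$

$$P_i=h(a_i+M(u_i)),\qquad \hat P_i=h\big(a_i+M(\pi(u_i))\big)+2m\,h(a_i),$$

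$$E(w)=\frac A2\Big[\|w\|^2-\sum_{i,j}s_j^2(|u_{ij}|-\zeta)_+^2\Big],\qquad A=\frac{37\kappa m^2\alpha}\zeta.$$

The objective and proxy are

$$L=\kappa\sum_iP_i+\frac12\|w\|^2+E,\qquad \hat L=\kappa\sum_i\hat P_i+\frac{1+17m\kappa}2\|w\|^2+2E.$$

Both have Lipschitz gradients. The functions $P_i$ and $E$ are convex, so $L$ is $1$-strongly convex.

### B.2 Similarity

**Lemma B.1.** *The proxy $\hat L$ is convex, and Assumption 2.1 holds.*

*Proof.* Restrict all functions to a line with direction $\dot w$, and denote derivatives along it by dots. Second derivatives exist almost everywhere. Fix a block $i$, drop its index, and put

$$J=\{j:|u_j|\le\zeta\},\qquad \mathsf c=\sum_j\psi''(u_j)\dot u_j^2\le\tfrac4\zeta\|\dot u_J\|^2,\qquad \mathsf n=\dot u_{i-1,m}^2+\tfrac1m\|\dot u\|^2.$$

Let $\tilde M=M(\pi(u))$ and $\Pi=\operatorname{diag}(\pi'(u_j))$. Since $\ddot a=\mathsf c/m$,

$$\ddot P=h''(a+M)(\dot a+\dot M)^2+h'(a+M)\big[\tfrac{\mathsf c}m+\dot u^\top\nabla^2M(u)\dot u\big],$$

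$$\ddot{\hat P}=h''(a+\tilde M)(\dot a+\dot{\tilde M})^2+2mh''(a)\dot a^2+h'(a+\tilde M)\big[\tfrac{\mathsf c}m+(\Pi\dot u)^\top\nabla^2M(\pi(u))\Pi\dot u\big]+\mathsf T,$$

where

$$\mathsf T=\sum_{j\in J}\big[2h'(a)\psi''(u_j)+h'(a+\tilde M)\,\partial_jM(\pi(u))\,\pi''(u_j)\big]\dot u_j^2.$$

We compare the terms in three groups.

*Terms containing $h''$.* We have $0\le h''\le1$, $\dot a^2\le2\mathsf n$, and $\dot M^2,\dot{\tilde M}^2\le4m\mathsf n$. These terms contribute at most $16m\mathsf n$ in absolute value to $\ddot{\hat P}-\ddot P$.

*Bracketed terms.* We have $|h'(a+\tilde M)-h'(a+M)|\le2\zeta$, $\|\pi(u)-u\|_\infty\le\zeta$ and $\|\Pi\dot u-\dot u\|\le\|\dot u_J\|$. So these terms differ by at most

$$2\zeta\mathsf c+C_{m,\alpha}\big(\zeta\|\dot u\|^2+\|\dot u\|\|\dot u_J\|\big)\le\alpha\mathsf c+m\mathsf n+\tfrac\alpha\zeta\|\dot u_J\|^2.$$

Here $C_{m,\alpha}$ does not depend on $\zeta$, and the inequality holds for small $\zeta$ by Young's inequality.

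*The term $\mathsf T$.* For $j\in J$, (M1) at $\pi(u)$ gives $|h'(a+\tilde M)\partial_jM(\pi(u))|\le2h'(a)$. Hence $0\le\mathsf T\le4h'(a)\mathsf c$. If $\mathsf c>0$, then $J$ is nonempty, and (M1) at $u$ gives $h'(a)\le h'(a+M)+2m\alpha$. Since $\ddot P\ge h'(a+M)\mathsf c/m$,

$$0\le\mathsf T\le4m\ddot P+8m\alpha\mathsf c.$$

Together, these estimates show that

$$-\mathsf e\le\ddot{\hat P}-\ddot P\le4m\ddot P+\mathsf e,\qquad \mathsf e=17m\mathsf n+\tfrac{37m\alpha}\zeta\|\dot u_J\|^2.$$

Moreover, $\ddot E\ge\frac Am\sum_i\|\dot u_{i,J_i}\|^2$. With (13), this gives $\kappa\sum_i\mathsf e_i\le17m\kappa\|\dot w\|^2+\ddot E$. Summing over blocks,

$$0\le\ddot{\hat L}-\ddot L\le4m\ddot L+34m\kappa\|\dot w\|^2.$$

Finally, $\ddot L\ge\|\dot w\|^2$ and $34m\kappa\le34m+\delta$, so

$$\ddot L\le\ddot{\hat L}\le39m\ddot L+\delta\|\dot w\|^2.$$

Integrating twice proves the lemma. ∎

### B.3 The minimizer

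**Lemma B.2.** *For small enough $\alpha$, we have $\|\nabla L(0)\|\le(\beta+\delta)\|w^*\|$. Moreover, every $w$ with $|u_{ij}|\le\zeta$ for all $i>k$ and all $j$ satisfies*

$$L(w)-L^*\ge\tfrac1{32}e^{-2k\vartheta}\|w^*\|^2.$$

*Proof.* The minimizer lies in the span of the $v_{ij}$, and its coordinates depend neither on these vectors nor on $d$. On the span, $0\le E\le A\zeta\sum s_j^2|u_{ij}|$, and $A\zeta\to0$ as $\alpha\to0$. Thus $L$ converges locally uniformly there to

$$L_0=\kappa\sum_ih\Big(u_{i-1,m}+\tfrac1m\|u_i\|_1-2\min_ju_{ij}\Big)+\frac12\sum_i\Big(\tfrac1m\|u_i\|^2+u_{im}^2\Big).$$

All these functions are $1$-strongly convex, so their minimizers converge too.

Replace every entry of each block $i$ by $t_i=(\min_ju_{ij})_+$, and set $t_0=1$. This does not increase the quadratic part of $L_0$. It does not increase term $i$ of the first sum either. If $t_{i-1}>0$, the old argument of $h$ is at least $t_{i-1}-t_i$. If $t_{i-1}=0$, the new term is zero.

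It therefore suffices to minimize $\kappa\sum_ih(t_{i-1}-t_i)+\sum_{i\ge1}t_i^2$. The sequence

$$t_i=\frac{\cosh((n+\frac12-i)\vartheta)}{\cosh((n+\frac12)\vartheta)}\in[e^{-i\vartheta},2e^{-i\vartheta}]$$

has $t_{i-1}-t_i\in[0,1]$. It satisfies $t_{i-1}+t_{i+1}=(2+2/\kappa)t_i$ with $t_{n+1}=t_n$, which are the optimality conditions. By the choice of $n$,

$$\sum_{i=k+1}^nt_i^2\ge\tfrac18e^{-2k\vartheta}\sum_{i=1}^nt_i^2.$$

So, for small $\alpha$, the component of $w^*$ in blocks $i>k$ has norm at least $\frac13e^{-k\vartheta}\|w^*\|$. The same component of $w$ has norm at most $\sqrt{2n}\,\zeta\le\frac1{12}e^{-k\vartheta}\|w^*\|$. Strong convexity now gives the bound on $L(w)-L^*$.

Finally, $\sqrt2\,t_1\ge\sqrt2e^{-\sqrt2}>\frac13$, so $\|w^*\|\ge\frac13$ for small $\alpha$. Only $P_1$ contributes to $\nabla L(0)$, and hence $\|\nabla L(0)\|\le2\kappa\sqrt m\le(\beta+\delta)\|w^*\|$. ∎

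### B.4 What the queries reveal

Fix $\alpha$ and $\zeta$ as in the two lemmas. Number the coordinates $1,\dots,nm$ lexicographically. Let $\Pi_t$ be the projection onto the first $t$ directions, and let

$$\Omega_t=\{w:|u_l|<\zeta/2\text{ for all }l>t\}.$$

On this open set, $\psi$ and $\pi$ vanish at all coordinates beyond $t$. Every block with $(i-1)m>t$ has $a_i<0$ and $P_i=\hat P_i=0$. Together with (M2), this shows that on $\Omega_t$,

$$L(w)=L(\Pi_{t+1}w)+\tfrac{1+A}2\|w-\Pi_{t+1}w\|^2,$$

$$\hat L(w)=\hat L(\Pi_tw)+\tfrac{1+17m\kappa+2A}2\|w-\Pi_tw\|^2.$$

Call the right-hand sides the truncated functions. The proximal map of the truncated proxy shrinks $w-\Pi_tw$, so it maps $\Omega_t$ into itself. By convexity and first-order optimality, it agrees with the true proximal map on $\Omega_t$.

By adding dummy queries, assume that the algorithm makes exactly $K$ target queries, with $K'$ proxy queries before each one and before its output. Draw the orthonormal directions uniformly at random. Consider a simulated run in which any query made after $t$ target queries is answered using the truncated functions for $t$.

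In the simulation, such a query depends only on the first $t$ directions and the algorithm's randomness. Each later direction is conditionally uniform on the unit sphere of a space of dimension at least $d-K$. For $l>t$, Chebyshev's inequality gives

$$\Pr(|u_l|\ge\zeta/2)\le\frac{4m\bar R^2}{\zeta^2(d-K)}.$$

The same bound holds for the output, with $t=K$.

For large $d$, a union bound shows that with probability at least $\frac12$, every query lies in its set $\Omega_t$ and the output lies in $\Omega_K$. On this event, the true and simulated runs coincide by induction. Lemma B.2 then gives

$$\mathbb EL(\hat w)-L^*\ge\tfrac1{64}e^{-2k\vartheta}\|w^*\|^2.$$

This holds on average over the directions, and hence for some fixed choice of them. Since $2k\vartheta\le3+3K/(m\sqrt\kappa)$ and $m\sqrt\kappa\ge Q/120$, the theorem follows. ∎

## C Proof of Proposition 3.1

We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). For a class of sets with shatter coefficient $\mathcal S$, let $\epsilon_n=(\ln\mathcal S(2n)+\ln(8/p))/n$. With probability at least $1-p$, every set $A$ in the class satisfies

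$$P(A)-P_n(A)\le2\sqrt{P(A)\epsilon_n},\qquad P_n(A)-P(A)\le2\sqrt{P_n(A)\epsilon_n}.$$

Consequently, $P(A)\le2P_n(A)+4\epsilon_n$ and $P_n(A)\le2P(A)+4\epsilon_n$.

The function $s(z)=e^z/(1+e^z)^2$ is even, decreasing in $|z|$, and at most $\frac14$. For a unit vector $v$,

$$s(w^\top x)(v^\top x)^2=\int_0^{1/4}\!\!\int_0^1\mathbf 1\{s(w^\top x)>a,\ (v^\top x)^2>b\}\,db\,da.$$

Each set in the integrand is the same Boolean combination of four halfspaces. By Sauer's lemma, these sets form a class with $\ln\mathcal S(2n)\le4(d+1)\ln(2n+1)$.

Let $H(w)$ and $H_n(w)$ be the population and empirical means of $s(w^\top x)xx^\top$. Integrating the two inequalities gives, for every $w$,

$$H(w)\preceq2H_n(w)+\epsilon_nI,\qquad H_n(w)\preceq2H(w)+\epsilon_nI.$$

Since $\nabla^2L=H+\mu I$ and $\nabla^2\hat L=2H_n+\mu I$, condition (1) holds with $\beta=4$ and $\delta=2\epsilon_n$. ∎
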